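# A Set-Based Proof of Consistency for Push-forward Based Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butler, Jakeman and Wildey showed that reweighting a prior by the ratio of an observed density to a predicted density gives a posterior whose push-forward is the observed measure. We prove their theorem, including its iterated-integral form, from the definitions and termwise integration of a nonnegative series. Once the ratio is written in base two, the two sides of the consistency equation become the same series. The proof uses no disintegration theorem, Bayes' rule, change-of-variables formula or change-of-measure formula. It also exhibits the posterior as a countable mixture of elementary conditional probabilities. We compare it with the earlier proofs, including the short one by change of variables.

**Key words.** stochastic inverse problems, data-consistent inversion, push-forward measures

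**AMS subject classifications.** 60A10, 28A25, 62F15

## 1. Introduction

Variability in the outputs of a deterministic model carries information about variability in its inputs. Given a map $Q$ from parameters to quantities of interest (QoI), one may ask for a probability measure on the parameters whose push-forward through $Q$ is a given observed measure. Such a measure is called *consistent*. The main theorem of Butler, Jakeman and Wildey [2, Theorem 3.2] provides one, with density

$$
\pi^{\rm post}(\lambda)=\pi^{\rm prior}(\lambda)\,\frac{\pi^{\rm obs}(Q(\lambda))}{\pi^{\rm pred}(Q(\lambda))}. \tag{1.1}
$$

Here $\pi^{\rm prior}$ is a prior density on the parameters, $\pi^{\rm pred}$ is the density of its push-forward, and $\pi^{\rm obs}$ is the observed density. The same update occurs as Jeffrey's rule [4], in Bayesian melding [10], and as the reference ratio method [6].

The proof in [2] first tries to build the posterior by conditioning on events of positive probability. The resulting set function need not be additive, so the authors turn to the disintegration theorem and apply Bayes' rule on the contours $Q^{-1}(q)$. Recent work continues to use disintegration [7]. Marcy and Morrison [8] avoid it for smooth maps of full rank. The shortest earlier argument we know uses the change-of-variables formula for image measures. It is a special case of Tarantola's compatibility theorem [11, §2.4], and it is written out by Basu and Kim [1, proof of Theorem 3.1].

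In this paper we show that events of positive probability do suffice, provided they are allowed to overlap. We use one event for each binary digit of the ratio in (1.1). Consistency then reduces to the identity

$$Q^{-1}(B)\cap Q^{-1}(E)=Q^{-1}(B\cap E).$$

Expanding a function as a series of indicators is a textbook device [5, §1.1], and splitting a distribution into a mixture according to digits is an old idea in random variate generation [9]. Our contribution is to use this expansion in place of the theorems on which the earlier proofs depend.

Section 2 fixes the setting, and Section 3 contains the entire proof. Section 4 records uniqueness and stability as by-products. Section 5 compares the proofs, and Section 6 concludes.

## 2. The model and the inverse problem

### 2.1. Stating the problem

Let $(\Lambda,\mathcal B_\Lambda,\mu_\Lambda)$ and $(\mathcal D,\mathcal B_{\mathcal D},\mu_{\mathcal D})$ be measure spaces, and let $Q:\Lambda\to\mathcal D$ be measurable. In [2] these are subsets of Euclidean spaces with their Borel $\sigma$-algebras, but we need no topology.

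We are given probability measures $P^{\rm prior}$ on $\Lambda$ and $P^{\rm obs}$ on $\mathcal D$. The predicted measure, written $P_{\mathcal D}^{Q(\rm prior)}$ in [2], is

$$
P^{\rm pred}(B):=P^{\rm prior}(Q^{-1}(B)),\qquad B\in\mathcal B_{\mathcal D}. \tag{2.1}
$$

As in [2], these measures have densities: $\pi^{\rm prior}$ with respect to $\mu_\Lambda$, and $\pi^{\rm obs},\pi^{\rm pred}$ with respect to $\mu_{\mathcal D}$. We fix versions with values in $[0,\infty)$.

**Definition 2.1 (Consistency).** A probability measure $P\ll\mu_\Lambda$ is a *consistent solution* if $P(Q^{-1}(B))=P^{\rm obs}(B)$ for every $B\in\mathcal B_{\mathcal D}$.

### 2.2. A condition for solvability

Let $Z:=\{q:\pi^{\rm pred}(q)=0\}$. Put $r:=\pi^{\rm obs}/\pi^{\rm pred}$ off $Z$ and $r:=0$ on $Z$, so that (1.1) reads $\pi^{\rm post}=\pi^{\rm prior}\cdot(r\circ Q)$. The values of $r$ on $Z$, or on any $\mu_{\mathcal D}$-null set, do not affect the posterior measure, since the preimage of such a set has prior probability zero.

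**Assumption 1.** $P^{\rm obs}(Z)=0$.

Since $P^{\rm pred}(Z)=0$, this holds whenever $P^{\rm obs}\ll P^{\rm pred}$. In particular, it follows from the bound $\pi^{\rm obs}\le C\pi^{\rm pred}$ a.e. assumed in [2].

### 2.3. Volume measures on the contours

The statement in [2] writes the posterior in terms of a disintegration $\{\mu_{\Lambda,q}\}_{q\in\mathcal D}$ of $\mu_\Lambda$. This is a family of measures on $\Lambda$ satisfying

$$
\mu_\Lambda(A)=\int_{\mathcal D}\mu_{\Lambda,q}\big(A\cap Q^{-1}(q)\big)\,d\mu_{\mathcal D}(q),\qquad A\in\mathcal B_\Lambda, \tag{2.2}
$$

where the contours and the integrand are measurable. We construct the posterior and prove its consistency without such a family. We then show that every family satisfying (2.2) represents that same posterior.

## 3. A set-based construction of the consistent solution

We use two facts. First, a series of nonnegative measurable functions may be integrated term by term. Second, every $x\in[0,\infty)$ has the binary expansion

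$$
x=\sum_{k\in\mathbb Z}2^k\,b_k(x),\qquad b_k(x):=\lfloor 2^{-k}x\rfloor-2\lfloor 2^{-k-1}x\rfloor\in\{0,1\}. \tag{3.1}
$$

Indeed, the sum over $|k|\le n$ telescopes to $2^{-n}\lfloor 2^nx\rfloor$ once $2^{n+1}>x$. Each digit $b_k$ is a Borel function.

**Consistency.** Let $P^{\rm post}$ be the measure with density $\pi^{\rm post}$ with respect to $\mu_\Lambda$, and let

$$E_k:=\{q\in\mathcal D: b_k(r(q))=1\}.$$

By (3.1), we have pointwise

$$
\pi^{\rm post}=\sum_k2^k\,\mathbf 1_{Q^{-1}(E_k)}\,\pi^{\rm prior},
\qquad
\mathbf 1_{\mathcal D\setminus Z}\,\pi^{\rm obs}=r\,\pi^{\rm pred}=\sum_k2^k\,\mathbf 1_{E_k}\,\pi^{\rm pred}.
$$

Integrating over $A\in\mathcal B_\Lambda$ and $B\in\mathcal B_{\mathcal D}$, respectively, gives

$$
P^{\rm post}(A)=\sum_k2^k\,P^{\rm prior}\big(A\cap Q^{-1}(E_k)\big), \tag{3.2}
$$

$$
P^{\rm obs}(B\setminus Z)=\sum_k2^k\,P^{\rm pred}(B\cap E_k). \tag{3.3}
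$$

For $A=Q^{-1}(B)$, the two series agree term by term, by (2.1). Under Assumption 1 we therefore have $P^{\rm post}(Q^{-1}(B))=P^{\rm obs}(B)$. The choice $B=\mathcal D$ gives $P^{\rm post}(\Lambda)=1$.

**The iterated integral.** Suppose that $\{\mu_{\Lambda,q}\}$ satisfies (2.2), and let $F_k:=\{\lambda\in A: b_k(\pi^{\rm post}(\lambda))=1\}$. Then $\mathbf 1_A\pi^{\rm post}=\sum_k2^k\mathbf 1_{F_k}$, so

$$
\int_{A\cap Q^{-1}(q)}\pi^{\rm post}\,d\mu_{\Lambda,q}=\sum_k2^k\,\mu_{\Lambda,q}\big(F_k\cap Q^{-1}(q)\big).
$$

The right side is measurable in $q$. By (2.2), its integral over $\mathcal D$ is $\sum_k2^k\mu_\Lambda(F_k)=\int_A\pi^{\rm post}\,d\mu_\Lambda=P^{\rm post}(A)$.

We have established the following statement, which contains [2, Theorem 3.2 and Corollary 3.1].

**Theorem 3.1.** *Under Assumption 1, the measure $P^{\rm post}$ with density (1.1) is a probability measure on $(\Lambda,\mathcal B_\Lambda)$ and a consistent solution. For every disintegration $\{\mu_{\Lambda,q}\}$ of $\mu_\Lambda$ and every $A\in\mathcal B_\Lambda$,*

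$$
P^{\rm post}(A)=\int_{\mathcal D}\bigg(\int_{A\cap Q^{-1}(q)}\pi^{\rm prior}(\lambda)\,\frac{\pi^{\rm obs}(Q(\lambda))}{\pi^{\rm pred}(Q(\lambda))}\,d\mu_{\Lambda,q}(\lambda)\bigg)\,d\mu_{\mathcal D}(q). \tag{3.4}
$$

**Remark 3.1.** Equations (3.2) and (3.3) hold without Assumption 1 and give $P^{\rm post}(\Lambda)=1-P^{\rm obs}(Z)$. The assumption is therefore necessary as well as sufficient.

The proof also completes the set-based derivation begun in [2, §2.3].

**Corollary 3.1.** *Under Assumption 1, the weights $w_k:=2^kP^{\rm pred}(E_k)$ sum to one, and*

$$
P^{\rm post}(A)=\sum_{k:\,w_k>0}w_k\,P^{\rm prior}\big(A\mid Q\in E_k\big),\qquad A\in\mathcal B_\Lambda.
$$

*Proof.* In (3.2), the terms with $w_k=0$ vanish. Multiply and divide each remaining term by $P^{\rm prior}(Q^{-1}(E_k))=P^{\rm pred}(E_k)>0$. Taking $A=\Lambda$ gives $\sum_kw_k=1$. ∎

For example, suppose that the outputs $1,2,3$ are predicted to be equally likely and are observed with probabilities $\frac12,\frac13,\frac16$. In base two, the values of $r$ are $1.1$, $1.0$ and $0.1$. Thus $E_0=\{1,2\}$ and $E_{-1}=\{1,3\}$, and

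$$
P^{\rm post}=\tfrac23\,P^{\rm prior}\big(\,\cdot\mid Q\in\{1,2\}\big)+\tfrac13\,P^{\rm prior}\big(\,\cdot\mid Q\in\{1,3\}\big).
$$

## 4. Uniqueness and stability of the solution

This section is not needed for Theorem 3.1. Following [2], we write $d_{TV}$ for the $L^1$ distance between densities.

**Proposition 4.1.** *Suppose that Assumption 1 holds. Let $P$ be a probability measure with density $\pi^{\rm prior}\cdot(h\circ Q)$, where $h:\mathcal D\to[0,\infty)$ is measurable. Then*

$$d_{TV}(P,P^{\rm post})=d_{TV}(P\circ Q^{-1},P^{\rm obs}).$$

*Proof.* The comparison of series in Section 3 applies to any measurable function $\mathcal D\to[0,\infty)$ in place of $r$. Applied to $h$, it shows that $P\circ Q^{-1}$ has density $h\pi^{\rm pred}$. Applied to $|h-r|$ with $B=\mathcal D$, it gives

$$
\int_\Lambda\pi^{\rm prior}\,|h\circ Q-r\circ Q|\,d\mu_\Lambda=\int_{\mathcal D}|h\pi^{\rm pred}-r\pi^{\rm pred}|\,d\mu_{\mathcal D}.
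$$

By Assumption 1, $r\pi^{\rm pred}=\pi^{\rm obs}$ a.e. ∎

Hence $P^{\rm post}$ is the only consistent solution obtained by reweighting the prior with a function of the QoI. Taking $P$ to be the posterior for a second observed measure recovers the stability result [2, Theorem 4.1].

## 5. Comparison with earlier proofs

### 5.1. The disintegration approach

The proof in [2] obtains conditional probabilities of the prior from the disintegration theorem. It identifies their densities on the contours by Bayes' rule and integrates them against $P^{\rm obs}$. Its key identity is

$$\int_{Q^{-1}(q)}\pi^{\rm prior}\,d\mu_{\Lambda,q}=\pi^{\rm pred}(q)\quad\text{for a.e. }q;$$

see [3] for a general treatment of such identities. Section 3 needs neither those conditional probabilities nor this identity. Measures on contours enter only after consistency is proved, and only because they appear in (3.4).

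### 5.2. The change-of-variables approach

The derivation in [8] uses Jacobians and auxiliary coordinates, so it covers a smaller class of maps. The argument of [11, 1] is as general as ours. For the density (1.1), it reads

$$
\int_{Q^{-1}(B)}(r\circ Q)\,\pi^{\rm prior}\,d\mu_\Lambda
=\int_{Q^{-1}(B)}r\circ Q\,dP^{\rm prior}
=\int_Br\,dP^{\rm pred}
=\int_Br\,\pi^{\rm pred}\,d\mu_{\mathcal D}. \tag{5.1}
$$

The first and third equalities quote the change-of-measure theorem. The second quotes the change-of-variables theorem, which carries the whole passage from $\Lambda$ to $\mathcal D$. Reaching (3.4) requires a third result, the extension of (2.2) from sets to functions. Each of these three results is normally proved by passing from indicators to simple functions and then to monotone limits.

Section 3 quotes none of them. It never integrates against $P^{\rm prior}$ or $P^{\rm pred}$, and only evaluates these measures on sets. Its sole analytic input, termwise integration, is a form of the monotone convergence theorem that (5.1) also relies on.

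A reader who takes the three results for granted will find (5.1) at least as short on the page, and both arguments ultimately reduce functions to indicators. The simplification over (5.1) is therefore modest. It lies in having fewer prerequisites, and in a shorter argument once their usual proofs are counted.

## 6. Conclusion

Writing the density ratio in base two turns the push-forward of the posterior and the observed measure into the same series of prior probabilities. This proves the consistency theorem of [2] on arbitrary measure spaces, under a condition that is necessary and sufficient for (1.1) to be a consistent probability density. It also shows that the posterior can always be assembled from countably many conditionings on events of positive prior probability.
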